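# Disintegration at Critical Values: A Sharp Threshold for Generic Exact Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disintegration determines a conditional distribution only for almost every observation, whereas applications condition on one particular observation. The known density formula covers regular values of the observation operator. We study critical values, for a smooth operator with $n$ components on a manifold of dimension $d>n$ and a prior with compactly supported Lipschitz density. For a generic operator, the formula extends to a locally Hölder continuous family of conditionals at all observations of positive predictive density, outside a set of dimension at most $d-2(d-n)^2$. Whenever this number is non-negative, there is an open set of operators for which no version of the disintegration is continuous at any point of a set of that dimension. Exact conditioning is therefore generically well posed at every such observation if and only if $d-n>\sqrt{d/2}$. The proof combines a Hölder estimate for integrals over singular fibers with a new result in singularity theory: non-rational isolated complete intersection singularities of dimension $k$ first occur in codimension $2k^2$.

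## 1. Introduction

Many inference problems condition a prior $\mu$ on an exact observation $h(x)=y$. For example:

- **Probabilistic numerics** conditions on a residual being zero (Cockayne et al., 2019).
- **Physics-constrained inference** imposes a discretised equation as a hard constraint (Xu et al., 2026; Cottom and Olsson, 2026).
- **Conditional tests** fix the value of a sufficient statistic (Diaconis et al., 2013).

Each of these needs the conditional at a single $y$, but a disintegration can be changed freely on a null set. Continuity in $y$ removes this ambiguity. It also ensures that small errors in the observation have small effects.

Da Costa, Pförtner and Cockayne (2025) construct the disintegration at regular values of $h$. If $\mu$ has density $\pi$ on $\mathbb R^d$ and $h\colon\mathbb R^d\to\mathbb R^n$, their formula reads
$$
\mu^h(dx\mid y)=\frac{\pi(x)}{p(y)J(x)}\,\omega_y(dx),\qquad p(y)=\int\frac{\pi}{J}\,d\omega_y,\qquad J=\det(\mathrm Dh\,\mathrm Dh^{*})^{1/2},\tag{1.1}
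$$
where $\omega_y$ is the volume measure of the fiber $h^{-1}(y)$. Critical points cannot in general be perturbed away, and $1/J$ is unbounded near them. It is then unclear whether $p$ stays finite, or whether the conditionals have a limit.

We keep formula (1.1) at critical values, taking $\omega_y$ to be the volume measure of the *regular part* of the fiber. Call $y$ **attainable** if $p(y)>0$, that is, if its fiber contains a regular point at which $\pi>0$. Call an attainable $y$ **ill posed** if no version of the disintegration is weakly continuous at $y$. Spaces of smooth maps carry the topology of $C^\infty$ convergence on compact sets, and $W_1$ is the Wasserstein distance. On $\mathbb R^d$, our main result is as follows.

**Theorem 1.1.** *Let $d>n\ge1$ and $\Delta=d-2(d-n)^2$. Let $\mu$ be a probability measure on $\mathbb R^d$ with compactly supported Lipschitz density.*

*(i) There is an integer $L=L(d,n)$ such that, for every smooth $h_0\colon\mathbb R^d\to\mathbb R^n$ and almost every polynomial map $P$ of degree at most $L$, the following holds for $h=h_0+P$. Formula (1.1) defines a version of the disintegration that is locally Hölder continuous in $W_1$ on the attainable observations outside a compact set $E$. The set $E$ has Hausdorff dimension at most $\Delta$, and is empty if $\Delta<0$.*

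*(ii) If $\Delta\ge0$, there is a non-empty open set of smooth operators whose ill-posed observations contain a $\Delta$-dimensional submanifold.*

*The smooth operators without ill-posed observations are dense if and only if $d-n>\sqrt{d/2}$. In that case they contain an open dense set.*

Theorems 3.7 and 3.8 prove this on manifolds. Throughout, $k=d-n$ denotes the excess of unknowns over observations. The threshold is $n<k(2k-1)$:

| excess $k$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| generically well posed for | no $n$ | $n\le5$ | $n\le14$ | $n\le27$ | $n\le189$ | $n\le19899$ |

No fixed excess suffices for all $n$, but an excess of order $\sqrt n$ does.

The number $2k^2$ has a simple origin. Suppose that $\mathrm Dh(x)$ has rank $n-c$. A ball of radius $r$ about $x$ has mass of order $r^{n+k}$, and its image has volume $O(r^{n+c})$. If $c\ge k$, arbitrarily small balls therefore make a non-vanishing contribution to the predictive density. Matrices of rank $n-k$ have codimension $2k^2$, so such points occur stably once $d\ge2k^2$.

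The difficulty lies in the converse. A generic map has many other singularities, with continuous moduli and no available classification. We must show that none of them causes trouble earlier. This is Theorem 3.1.

### 1.1. Related Work

**Disintegrations.** Chang and Pollard (1997) survey the general theory. Tjur (1980) defines pointwise conditionals as limits over shrinking sets of observations. Formula (1.1) appears for Euclidean spaces in Diaconis et al. (2013) and for manifolds in Da Costa et al. (2025). Possobon and Rodrigues (2022) study the regularity of disintegration maps. Cockayne et al. (2019) *assume* Hölder continuity in $y$ in order to analyse their sampling scheme. The usual well-posedness theory for Bayesian inverse problems (Stuart, 2010) requires a likelihood, so it does not apply to exact observations.

**Singular fibers.** For scalar analytic $h$, the asymptotics of fiber integrals are classical (Arnold et al., 1988), and they underlie singular learning theory (Watanabe, 2009). The closest results for several components concern flat algebraic maps whose fibers have rational singularities. Such maps push smooth compactly supported measures forward to measures with continuous densities. Aizenbud and Avni (2016) proved this over non-Archimedean fields, and Reiser (2018) proved it over $\mathbb R$. See also Glazer et al. (2022). Theorem 2.7 gives a Hölder estimate of this kind for smooth maps. Its criterion is a version for systems of an invariant that Cluckers and Mustață (2019) studied for hypersurfaces.

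**Generic singularities.** We rely on the description of singularities by jets due to Mustață (2001, 2002) and Ein et al. (2003). Mather (1971) determined the dimensions in which generic maps are stable. His boundary and ours meet at $(d,n)=(8,6)$, but for large $d$ our range contains pairs far outside his. Codimension estimates for badly singular projective complete intersections are a standard tool in birational rigidity (Pukhlikov, 2013). We know of no earlier determination of the codimension in Theorem 3.1 or of the threshold in Theorem 1.1.

### 1.2. Contributions

- We give a condition on the Taylor series of a smooth operator under which (1.1) remains valid and Hölder continuous across a critical value (Theorem 2.7).
- We prove that non-rational isolated complete intersection singularities of dimension $k$ have codimension at least $2k^2$, for any number of equations, and that this bound is attained (Theorem 3.1).
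- For priors with compactly supported Lipschitz density, we deduce the sharp bound on the dimension of the ill-posed set of a generic operator (Theorems 3.7 and 3.8).

### 1.3. Structure of the Paper

Section 2 constructs disintegrations at critical values. Section 3 proves the codimension theorem and both halves of the threshold, and Section 4 discusses their scope. Appendix A states the results we quote, as (A1)–(A5). Appendix B contains dimension counts for forms of low degree.

## 2. Disintegration at Critical Values

**Assumption 2.1.** $\mathbb X$ is a connected smooth Riemannian manifold of dimension $d>n$, with volume measure $\omega$, and $h\colon\mathbb X\to\mathbb R^n$ is smooth. The prior is a probability measure $\mu=\pi\omega$ with $\pi$ locally Lipschitz, and $h$ is proper on $\operatorname{supp}\mu$.

Properness is automatic for compactly supported priors. We write $\nu_y=J^{-1}\omega_y$. By the co-area formula,
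$$
\int_{\{J>0\}}\psi\,d\omega=\int_{\mathbb R^n}\nu_y(\psi)\,dy\qquad(\psi\ge0\text{ measurable}).\tag{2.1}
$$

Our criterion uses the log canonical threshold $\operatorname{lct}$ of an ideal. This is a complex integrability exponent, and Appendix A recalls its definition. The maximal ideal of a complex power series ring is denoted by $\mathfrak m$.

**Definition 2.2 (Mild Point).** Let $f$ be the Taylor series of $h(x+\cdot)-h(x)$ in a chart. Let $\operatorname{Jac}(f)$ be the ideal generated by the $n\times n$ minors of $\mathrm Df$. Put
$$
\mathfrak a_x=(f)+\operatorname{Jac}(f)^2,\qquad \alpha_h(x)=\operatorname{lct}(\mathfrak a_x)-n .
$$
The point $x$ is *mild* if $\alpha_h(x)>0$.

The number $\alpha_h(x)$ does not depend on the chart. It is infinite at regular points.

### 2.1. Building Blocks

We need four lemmas. The first makes complex integrability uniform near a mild point, and the second transfers complex volume bounds to real ones. The third bounds the volume of the nearly critical part of a thickened fiber. The fourth removes the thickening.

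For a polynomial map $T\colon\mathbb R^d\to\mathbb R^n$, let $P_T$ be the map that lists the components of $T$ and all products of two $n\times n$ minors of $\mathrm DT$. Let $T_x$ be the Taylor polynomial of $h(x+\cdot)-h(x)$ of degree $L$.

**Lemma 2.3 (Stability).** *Let $0<\lambda<n+\alpha_h(x_0)$. For every sufficiently large $L$ there are $R,C>0$ such that*
$$
\int_{\{z\in\mathbb C^d:\,|z|\le R\}}|P_T|^{-2\lambda}\le C
$$
*for all $T$ of degree at most $L$ in a neighbourhood of $T_{x_0}$. Moreover, $(h,x)\mapsto\alpha_h(x)$ is lower semicontinuous.*

*Proof.* The ideal of $P_{T_{x_0}}$ agrees with $\mathfrak a_{x_0}$ modulo $\mathfrak m^L$. By the truncation bound in Appendix A, its threshold exceeds $\lambda$ for large $L$. The estimate then follows from (A1).

If the Taylor polynomial of another pair $(\tilde h,\tilde x)$ lies in this neighbourhood, the truncation bound gives $n+\alpha_{\tilde h}(\tilde x)\ge\lambda-d/L$. This proves semicontinuity. ∎

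**Lemma 2.4 (Real and Complex Sublevel Sets).** *Fix an integer $r\ge2$, a radius $R\le1$, and a bounded set of real polynomial maps $P$ on $\mathbb R^d$ of bounded degree. For small $\delta$, uniformly in $P$,*
$$
\operatorname{vol}\{x\in\mathbb R^d:|x|\le R/2,\ |P|\le\delta\}^2\le C\delta^{-2d/r}\operatorname{vol}\{z\in\mathbb C^d:|z|\le R,\ |P|\le C\delta\}.
$$

*Proof.* Let $V$ be the volume of the real set. Apply (A5) to the graph of $P/\delta$ over this set. The set is then a union of boundedly many images of maps $\phi\colon(0,1)^d\to\mathbb R^d$, where $\phi$ and $P\circ\phi/\delta$ have all derivatives of order at most $r$ bounded by one. Hence $|\det\mathrm D\phi(u)|\ge V/C$ for some $\phi$ and some $u$.

Let $S$ be the Taylor polynomial of $\phi(u+\cdot)$ of degree $r-1$. The polynomial $P\circ S$ has bounded degree and bounded coefficients, and its coefficients of order less than $r$ are $O(\delta)$. Let $B\subset\mathbb C^d$ be the ball of radius $\delta^{1/r}$ about $0$. On $B$ we have $|P\circ S|\le C\delta$ and $|S|\le R$, so $S(B)$ lies in the complex set.

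By Bézout's theorem, a point has boundedly many regular preimages under $S$. The area formula and the sub-mean value inequality now give
$$
\operatorname{vol}S(B)\ge\frac1C\int_B|\det\mathrm DS|^2\ge\frac1{C'}\,\delta^{2d/r}V^2 .\qquad∎
$$

Katz and Rogers (2018) use a similar combination of smooth parametrisation, Taylor approximation and Bézout's theorem for a different purpose.

**Lemma 2.5 (Thickened Fibers).** *Let $K\subset\mathbb X$ be compact and $0<\varepsilon<\min_K\alpha_h$. For all $y$ and all $\delta>0$,*
$$
\omega\{x\in K:|h(x)-y|\le\delta,\ J(x)^2\le\delta\}\le C\delta^{n+\varepsilon}.
$$

*Proof.* It suffices to treat small $\delta$ and a small coordinate neighbourhood of a point $x_0\in K$. There $J$ is comparable to the length of the vector of maximal minors of $\mathrm Dh$. Choose $\lambda<n+\alpha_h(x_0)$ and $L$ such that Lemma 2.3 applies and $\lambda-2d/L>n+\varepsilon$.

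Cover the set in question by $C\delta^{-d/L}$ balls of radius $\delta^{1/L}$ centred at points of the set. If $x$ is a centre and $x+z$ is a point of the set in the same ball, Taylor's theorem gives $|P_{T_x}(z)|\le C\delta$.

By Lemma 2.3 and Markov's inequality, the corresponding complex sublevel sets have volume $O(\delta^{2\lambda})$. By Lemma 2.4 with $r=L$, each ball contributes $O(\delta^{\lambda-d/L})$. Summing over the balls proves the claim. ∎

**Lemma 2.6 (Mass near the Critical Set).** *With $K$ and $\varepsilon$ as in Lemma 2.5, for all $y$ and all $\eta>0$,*
$$
\nu_y(K\cap\{J\le\eta\})\le C\eta^{2\varepsilon}.
$$

*Proof.* By Lemma 2.3, $\alpha_h>\varepsilon$ on a compact neighbourhood $K'$ of $K$. For $v\in\mathbb R^n$, define a vector field on $\{J>0\}$ by $V_v=\mathrm Dh^*(\mathrm Dh\,\mathrm Dh^*)^{-1}v$, so that $\mathrm Dh\,V_v=v$.

On $K'$ the function $J$ is Lipschitz, and the least singular value $\sigma$ of $\mathrm Dh$ is at least $J/C$. The pseudo-inverse of a matrix of full rank has norm $\sigma^{-1}$ and derivative $O(\sigma^{-2})$. Hence
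$$
|V_v|\le C|v|/J,\qquad|\operatorname{div}V_v|\le C|v|/J^2.\tag{2.2}
$$

We may assume $\eta\le\max_KJ$. Let $A=K\cap\{\eta/2<J\le\eta\}$ and $|v|\le c_0\eta^2$, with $c_0$ a small constant. By (2.2), the flow of $V_v$ up to time one moves points of $A$ by $O(c_0\eta)$. They therefore stay in $K'\cap\{\eta/4\le J\le2\eta\}$, and the volume Jacobian of the flow lies in $[1/2,2]$.

The time-one map sends $h$ to $h+v$, so the same Jacobian relates $\nu_y$ and $\nu_{y+v}$. Thus
$$
\nu_y(A)\le2\,\nu_{y+v}(K'\cap\{J\le2\eta\}).
$$
Integrate over $v$, and apply (2.1) and Lemma 2.5 on $K'$ with $\delta=4\eta^2$. This gives $\nu_y(A)\le C\eta^{2\varepsilon}$. Finally, sum over $\eta,\eta/2,\eta/4,\dots$ ∎

### 2.2. Construction of Continuous Disintegrations

By Lemma 2.3 and properness, the set
$$
E=h(\{x\in\operatorname{supp}\mu:x\text{ is not mild}\})\tag{2.3}
$$
is closed.

**Theorem 2.7.** *Under Assumption 2.1, over $\mathbb R^n\setminus E$ the function $p$ is finite and is the density of $h_\star\mu$, and (1.1) gives a version of the disintegration.*

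*Let $y_0\notin E$, and let $\alpha\in(0,1]$ be smaller than $\alpha_h(x)$ for all $x\in h^{-1}(y_0)\cap\operatorname{supp}\mu$. Then $p$ is $\alpha$-Hölder near $y_0$. If $y_0$ is attainable, then for $y,y'$ near $y_0$,*
$$
W_1\big(\mu^h(\cdot\mid y),\mu^h(\cdot\mid y')\big)\le C|y-y'|^\alpha .
$$

*Proof.* Take a smooth cutoff $\chi$ equal to one near $y_0$. If its support is small enough, there is $\varepsilon>\alpha$ such that $\alpha_h>\varepsilon$ on the compact set $K=\operatorname{supp}\mu\cap h^{-1}(\operatorname{supp}\chi)$.

Cover $h(K)$ by $O(\delta^{-n})$ balls of radius $\delta$. Lemma 2.5 gives $\omega(K\cap\{J=0\})\le C\delta^\varepsilon$, so the critical points in $K$ form a null set. By (2.1), $p$ is then the predictive density and (1.1) satisfies the law of total probability near $y_0$. Lemma 2.6 shows that $p$ is finite there.

Let $\psi$ be supported in $K$, with $|\psi|+|\nabla\psi|\le1$. Use a dyadic partition of unity in $J$ to write $\psi=\sum_{j\ge j_0}\psi_j$ on $\{J>0\}$. Here $\psi_j$ is supported where $J\asymp2^{-j}$, and $|\nabla\psi_j|\le C2^j$. The function $F_j(y)=\nu_y(\psi_j)$ is continuous, because $h$ is a submersion on the support of $\psi_j$. Lemma 2.6 gives $|F_j|\le C4^{-j\varepsilon}$.

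For a test function $g$ on $\mathbb R^n$,
$$
\int F_j\,\partial_vg\,dy=\int\psi_j\,V_v(g\circ h)\,d\omega=-\int(g\circ h)\operatorname{div}(\psi_jV_v)\,d\omega .
$$
By (2.1), (2.2) and Lemma 2.6, the right side is at most $C4^{j(1-\varepsilon)}|v|\,\|g\|_{L^1}$ in absolute value. So $F_j$ has Lipschitz constant $O(4^{j(1-\varepsilon)})$, and hence $\alpha$-Hölder constant $O(4^{j(\alpha-\varepsilon)})$. Summing over $j$ gives
$$
|\nu_y(\psi)-\nu_{y'}(\psi)|\le C|y-y'|^\alpha.\tag{2.4}
$$

Apply (2.4) to a constant multiple of $\varphi\,\pi\,(\chi\circ h)$. The choice $\varphi=1$ gives the claim about $p$. Now let $\varphi$ range over the 1-Lipschitz functions that vanish at a fixed point, and divide by $p$. Kantorovich duality gives the bound on $W_1$. ∎

When $E$ is empty, the limit of vanishing noise does not depend on the noise model.

**Corollary 2.8.** *Under Assumption 2.1, suppose that $\mu$ has compact support, that $E=\emptyset$, and that $y$ is attainable. For a probability density $g$ on $\mathbb R^n$, let $\mu_g(dx)\propto g(y-h(x))\,\mu(dx)$. There are $\alpha,C>0$, independent of $g$, such that*
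$$
W_1\big(\mu_g,\mu^h(\cdot\mid y)\big)\le C\int\min(|z|,1)^\alpha g(z)\,dz
$$
*whenever the integral is sufficiently small.*

*Proof.* We may take $K=\operatorname{supp}\mu$ above. For the same functions $\varphi$, the functions $F_\varphi(y)=\nu_y(\varphi\pi)$ are then uniformly bounded and uniformly $\alpha$-Hölder on $\mathbb R^n$. The claim follows from $\mu_g(\varphi)=(g*F_\varphi)(y)/(g*F_1)(y)$ and $F_1(y)>0$. ∎

*Example.* Let $h$ be a positive definite quadratic form on $\mathbb R^d$, and let $\mu$ be standard Gaussian. Then $\mathfrak a_0=\mathfrak m^2$, so $\alpha_h(0)=d/2-1$. Also $p(y)\asymp y^{d/2-1}$ as $y\downarrow0$. For $d=3$, the Hölder exponent of $p$ therefore cannot exceed $\alpha_h(0)$. The planar example of Da Costa et al. (2025) is the borderline case $\alpha_h(0)=0$, in which $p$ jumps at zero.

## 3. Generic Observation Operators

We first show that points which are not mild require at least $2k^2$ conditions on the Taylor series. We then derive the two halves of the threshold.

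### 3.1. The Codimension of Degenerate Singularities

In this subsection we work over $\mathbb C$. Let $f=(f_1,\dots,f_c)$ be a system of power series in $e$ variables without constant terms. For $m\ge1$, put
$$
\mathcal J_m(f)=\{\gamma\in(s\mathbb C[s]/s^m)^e:f(\gamma)=0\bmod s^m\},\qquad
\operatorname{mld}(f)=\inf_{m\ge1}\{(e-c)m-\dim\mathcal J_m(f)\}.
$$
This is the jet description of the minimal log discrepancy (Ein et al., 2003). The empty system has $\operatorname{mld}=e$.

We call $f$ **log canonical** if $\operatorname{mld}(f)\ge0$. By (A2), a polynomial system is log canonical exactly when $\operatorname{lct}(f)\ge c$. A square-free monomial is an example.

We call $f$ **degenerate** if $\operatorname{mld}(f)\le0$. An isolated complete intersection singularity is degenerate exactly when it is not rational (Mustață, 2001). We use this last fact only to interpret the theorem below.

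The set $\mathcal J_m(f)$ is invariant under $\gamma(s)\mapsto\gamma(\lambda s)$, so all its components contain $0$. Its dimension is therefore upper semicontinuous in $f$. The degenerate systems form the union of the Zariski closed sets
$$
Z_m=\{f:\dim\mathcal J_m(f)\ge(e-c)m\},
$$
each of which involves only finitely many coefficients. By the codimension of the degenerate set we mean the least codimension of the $Z_m$. All dimension counts are made modulo a sufficiently high power of $\mathfrak m$.

**Theorem 3.1.** *Among systems of $n$ series in $n+k$ variables, with $k\ge1$, the degenerate set has codimension at least $2k^2$. Equality holds if $n\ge k$.*

The proof examines the leading forms of the equations one at a time. When they first fail to be log canonical on a subspace of the expected dimension, this imposes many conditions. We then pass to the terms of next higher order.

**Lemma 3.2.**

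*(i) The value $\operatorname{mld}(f)$ is unchanged by changes of coordinates and by invertible linear combinations of the equations. It is also unchanged when an equation with non-zero linear part is used to eliminate a variable.*

*(ii) Give the variables positive integer weights. Suppose that $f_l$ has no terms of weight below $d_l$, and let $P_l$ be its part of weight $d_l$. Then $\operatorname{mld}(f)\ge\operatorname{mld}(P_1,\dots,P_c)$.*

*(iii) Suppose that $f=(g(u,v),g'(v))$ and that the system $g(\cdot,0)$ is log canonical. Then $\operatorname{mld}(f)\ge\operatorname{mld}(g')$.*

*Proof.* The operations in (i) preserve $e-c$ and the isomorphism class of $\mathcal J_m(f)$.

For (ii), rescale the variables by $\lambda$ according to their weights, and divide $f_l$ by $\lambda^{d_l}$. As $\lambda\to0$ the system tends to $(P_l)$, and semicontinuity applies.

For (iii), project $\mathcal J_m(f)$ to $\mathcal J_m(g')$. The fiber over $0$ is $\mathcal J_m(g(\cdot,0))$, and it meets every component. Hence $\dim\mathcal J_m(f)\le\dim\mathcal J_m(g')+\dim\mathcal J_m(g(\cdot,0))$. ∎

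**Definition 3.3 (Admissible Forms).** Forms $P_1,\dots,P_i$ of degrees $d_1,\dots,d_i$ are *admissible* if their restriction to some linear subspace of dimension $d_1+\dots+d_i$ is log canonical. The empty list is admissible.

By (A3), the inadmissible lists form a Zariski closed set. Write $\kappa(d_1,\dots,d_c;e)$ for the codimension of the degenerate set in $\mathfrak m^{d_1}\times\dots\times\mathfrak m^{d_c}$, in $e$ variables. In this space, the *leading form* of $f_l$ is its part of degree $d_l$, which may be zero. Put $b_i=d_1+\dots+d_i$.

**Lemma 3.4 (Reduction).** *Fix the first $i$ leading forms $P=(P_1,\dots,P_i)$. Let $\kappa_P$ be the codimension of the degenerate set among systems with these leading forms.*

*(i) If $P$ is admissible, then $\kappa_P\ge\kappa(d_{i+1},\dots,d_c;e-b_i)$. If moreover $i=c$ and $b_c<e$, no such system is degenerate.*

*(ii) If $(P_1,\dots,P_{i-1})$ is admissible, then $\kappa_P\ge\kappa(d_i+1,d_{i+1},\dots,d_c;e-b_{i-1})$.*

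*Proof.* Let $U$ be the vector space of the remaining coefficients, and let $Z_{m,P}\subset U$ be the slice of $Z_m$. Replace $f_l(x)$ by $\lambda^{-d_l}f_l(\lambda x)$ for $l\le i$, and by $f_l(\lambda x)$ for $l>i$. This preserves $Z_{m,P}$ and contracts $U$ to $0$ as $\lambda\to0$. Every component of $Z_{m,P}$ therefore contains $0$. It follows that, for each linear subspace $U'\subset U$,
$$
\operatorname{codim}_UZ_{m,P}\ge\operatorname{codim}_{U'}(Z_{m,P}\cap U').
$$

For (i), choose coordinates $(u,v)\in\mathbb C^{b_i}\times\mathbb C^{e-b_i}$ such that $P(\cdot,0)$ is log canonical. Let $U'$ consist of the systems in which $f_l=P_l$ for $l\le i$ and the other equations depend only on $v$. Now apply Lemma 3.2(iii). If $i=c$ and $b_c<e$, this shows that $0\notin Z_{m,P}$, so $Z_{m,P}$ is empty.

For (ii), rescaling $f_i$ shows that $\dim Z_{m,P}$ is unchanged when $P_i$ is multiplied by a non-zero constant. This dimension equals the local dimension at $0$, so by semicontinuity it cannot decrease when $P_i$ is replaced by zero. Then $f_i$ ranges over $\mathfrak m^{d_i+1}$, and (i) applies to the first $i-1$ forms. ∎

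The next proposition is proved in Appendix B.

**Proposition 3.5 (Inadmissible Forms).**

*(i) Let $k>c\ge1$. Inadmissible lists of $c$ quadrics in $k+c$ variables have codimension at least $\binom{k+1}2$. If $c\ge2$, the codimension is at least $\binom{k+1}2+k-c$. If $(k,c)=(3,2)$, it is at least $8$.*

*(ii) Inadmissible cubics in $a\ge4$ variables have codimension at least $\beta(a)=\binom{a+2}3-3a+1$.*

*(iii) Inadmissible quartics in $a\ge4$ variables have codimension at least $\binom a4$.*

We combine these counts by induction. Write $\kappa_{c,t}=\kappa(2,\dots,2;2c+t)$ for systems of $c$ equations, and put
$$
A(c,t)=t(3c+2t),\qquad S(t)=4t^2-t+1.
$$
Theorem 3.1 needs only the bound by $A$. The bound by $S$ serves to close the induction.

**Proposition 3.6.** *For all $c,t\ge1$, we have $\kappa_{c,t}\ge\max\{A(c,t),S(t)\}$.*

*Proof.* Let $e=2c+t$, and let $f$ be degenerate with quadratic parts $Q_1,\dots,Q_c$. By Lemma 3.4(i), there is a least $i$ such that $(Q_1,\dots,Q_i)$ is inadmissible. Put
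$$
j=c-i,\qquad k'=e-i=t+c+j,\qquad a=t+2j+2 .
$$
By Lemma 3.4(ii), the degenerate systems with a given $i$ have codimension at least $X+Y$. Here $X$ is the codimension of the inadmissible lists of $i$ quadrics, and $Y=\kappa(3,2,\dots,2;a)$ with $j$ entries equal to $2$. Proposition 3.5(i) gives
$$
X\ge\binom{k'+1}2\quad\text{always},\qquad X\ge\binom{k'+1}2+t+2j\quad\text{if }i\ge2.\tag{3.1}
$$

*Step 1: the case $t=1$.* Since $S(1)=4$, we need only the bound $3c+2$. For $c\ge2$ there are three cases.

- If $i=1$, then $X\ge c(2c+1)\ge3c+2$.
- If $i\ge2$ and $c\ge3$, then $X\ge\binom{c+2}2+1\ge3c+2$.
- If $i=c=2$, then $X\ge8$.

For $c=1$ we use Lemma B.1 instead. The quadratic part of a degenerate series in three variables has rank at most one. Rank zero has codimension $6$. Rank one has codimension $3$, and then the binary cubic on the kernel must be a cube, which imposes two more conditions. So $\kappa_{1,1}\ge5$.

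From now on let $t\ge2$, and assume the proposition for $t-1$.

*Step 2: bounds on $Y$.* We claim that
$$
Y\ge\tfrac12(7t^2-5t)\quad\text{if }j=0,\qquad Y\ge\max\{A(j,t-1),S(t-1)\}\quad\text{if }j\ge1.\tag{3.2}
$$

Let $j=0$. Then $a=t+2>3$, so a degenerate series has an inadmissible cubic part. Lemma 3.4(ii) gives $Y\ge\beta(a)+\kappa(4;a)$. For $a>4$, Lemma 3.4(i) and Proposition 3.5(iii) give $\kappa(4;a)\ge\binom a4$. For $t=2,3,4$ the resulting bounds are $9,26,54$, against the required $9,24,46$. For $t\ge5$ it suffices to note that
$$
\beta(t+2)=\tfrac16(t^3+9t^2+8t-6)\ge2t^2,\qquad\binom{t+2}4\ge\tfrac32t(t-1).
$$

Let $j\ge1$, so that $a\ge t+4\ge6$. Separating admissible from inadmissible cubic parts gives $Y\ge\min\{\kappa_{j,t-1},\beta(a)\}$. Both $A(j,t-1)$ and $S(t-1)$ are at most $4(a-5)(a-3)$, while
$$
6\beta(a)-24(a-5)(a-3)=a\left(a-\tfrac{21}2\right)^2+\tfrac{263}4a-354>0 .
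$$
Together with the induction hypothesis, this proves (3.2).

*Step 3: $X+Y\ge S(t)$.* If $j=0$, then $k'\ge t+1$ and $\binom{t+2}2+\frac12(7t^2-5t)=S(t)$. If $j\ge1$, then $k'\ge t+3$ and
$$
\binom{t+4}2+S(t-1)-S(t)=\tfrac12(t^2-9t+22)>0 .
$$

*Step 4: $X+Y\ge A(c,t)$ when $i\ge2$.* We have $A(c,t)=3tk'-t^2-3tj$. Since $(k'-3t)(k'-3t+1)\ge0$, we also have $\binom{k'+1}2\ge3tk'-\binom{3t}2$. Hence (3.1) gives
$$
A(c,t)-X\le\tfrac12(7t^2-5t)-j(3t+2).
$$
For $j=0$, the right side is at most $Y$ by (3.2). For $j\ge1$, it is at most $S(t-1)-\frac12(t^2-7t+16)$, which is again at most $Y$.

*Step 5: $X+Y\ge A(c,t)$ when $i=1$.* Now $X\ge\binom e2$ and $j=c-1$.

- If $c=1$, Step 3 suffices, since $S(t)-A(1,t)=2t^2-4t+1>0$.
- If $c=t=2$, then $X+Y\ge15+A(1,1)=20=A(2,2)$.
- If $c=2$ and $t\ge3$, then $\binom{t+4}2+S(t-1)-A(2,t)=\frac12(t-3)(5t-8)\ge0$.
- If $c\ge3$, then $\binom e2\ge7e-28\ge3c+7t-5=A(c,t)-A(c-1,t-1)$, and (3.2) supplies the rest.

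This completes the induction. ∎

*Proof of Theorem 3.1.* The systems whose linear part has rank $n-c$ have codimension $c(k+c)$. This is at least $2k^2$ if $c\ge k$. If $c=0$, then $\operatorname{mld}=k>0$.

Let $1\le c<k$ and fix the linear part. After a linear change of the equations, the first $n-c$ have independent linear parts and the last $c$ lie in $\mathfrak m^2$. Fix the first $n-c$ equations. They define a smooth formal germ of dimension $k+c$. Restricting the last $c$ equations to this germ is a surjective linear map onto the systems in $\mathfrak m^2$ in $k+c$ variables.

By Lemma 3.2(i) and Proposition 3.6, the degenerate systems of this rank therefore have codimension at least
$$
c(k+c)+A(c,k-c)=c(k+c)+(k-c)(2k+c)=2k^2 .
$$

Finally, $\mathcal J_2(f)\cong\ker\mathrm Df(0)$. So $Z_2$ is the set where the linear part has rank at most $n-k$. If $n\ge k$, it has codimension exactly $2k^2$. ∎

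### 3.2. Generic Well-Posedness

Fix an embedding of $\mathbb X$ in a Euclidean space. A polynomial on $\mathbb X$ means the restriction of a polynomial on that space. Recall that $\Delta=d-2k^2$.

**Theorem 3.7.** *There is $L=L(d,n)$ such that, for every smooth $h_0\colon\mathbb X\to\mathbb R^n$ and almost every polynomial map $P$ of degree at most $L$, the non-mild points of $h=h_0+P$ lie in a countable union of submanifolds of dimension at most $\Delta$. There are no such points if $\Delta<0$.*

*For such $h$, the conclusion of Theorem 1.1(i) holds for every prior with compactly supported Lipschitz density. If $\Delta<0$ and such a prior is fixed, the operators with $E=\emptyset$ form an open dense set.*

*Proof.* Take $N$ and the exceptional set of $L_0$-jets from (A4), and choose $L\ge\max(L_0,2N)$. Suppose that $x$ is not mild and that its Taylor series $f$ is not exceptional. Then $\mathfrak m^{2N}\subset\mathfrak a_x$ and $\operatorname{lct}(\mathfrak a_x)\le n$. The infimum in (A2) is attained, so $\dim\mathcal J_m(\mathfrak a_x)\ge km$ for some $m$.

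Every complex system $f'$ with the same $L$-jet as $f$ satisfies $(f')\subset\mathfrak a_x$. Hence $\mathcal J_m(f')\supset\mathcal J_m(\mathfrak a_x)$, and $f'\in Z_m$. The $L$-jet of $f$ thus belongs to
$$
B_m=\{\text{complex $L$-jets all of whose extensions lie in }Z_m\}.
$$
This is an algebraic set, of codimension at least $2k^2$ by Theorem 3.1. Its real points have at least that real codimension.

The jets of non-mild points therefore lie in countably many submanifolds, each of codimension either at least $2k^2$ or greater than $d$. In every chart, the map from $(x,P)$ to the $L$-jet of $h_0+P$ at $x$ is a submersion. By parametric transversality, for almost every $P$ the jet map is transverse to all these submanifolds, in every chart of a countable atlas. This proves the first assertion.

Smooth maps do not increase Hausdorff dimension, so the compact set $E$ in (2.3) has dimension at most $\Delta<n$. The non-mild points are $\omega$-null. So are the mild critical points, by the proof of Theorem 2.7. Hence $h_\star\mu$ has density $p$, and it is concentrated on the attainable observations outside $E$. Theorem 2.7 now gives the second assertion.

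If $\Delta<0$, density follows by taking $P$ small. Openness follows from Lemma 2.3 and the compactness of $\operatorname{supp}\mu$. ∎

### 3.3. Failure below the Threshold

Suppose that $\Delta\ge0$. Write a point of $\mathbb R^d$ as $x=(w,u)$, where
$$
u\in\mathbb R^{2k},\qquad w=(w_2,\dots,w_k,w')\in(\mathbb R^{2k})^{k-1}\times\mathbb R^\Delta=\mathbb R^{n-k}.
$$
Our model operator is
$$
H(w,u)=\big(w,\ |w|^2+|u|^2,\ \langle w_2,u\rangle,\dots,\langle w_k,u\rangle\big)\in\mathbb R^n.
$$

**Theorem 3.8.** *Let $\Delta\ge0$, and let $\mu$ have a continuous, compactly supported density on $\mathbb X$. There is a smooth $h_0\colon\mathbb X\to\mathbb R^n$ such that every smooth $h$ sufficiently $C^2$-close to $h_0$ on $\operatorname{supp}\mu$ has a $\Delta$-dimensional submanifold of ill-posed observations.*

*Proof.* *Step 1: the operator $h_0$.* Choose concentric coordinate balls $B_{1/2}\subset B_1\subset B_2$ with $\pi>0$ on $\overline{B_2}$. Choose also a point $x_1\notin\overline{B_2}$ with $\pi(x_1)>0$. Let $h_1$ be a smooth map that equals $H$ on $B_2$ and has a regular zero at $x_1$.

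Let $\chi\ge0$ be smooth with zero set $\overline{B_1}$. By Sard's theorem, $h_1/\chi$ has arbitrarily small regular values $z$ on the complement of $\overline{B_1}$. Put $h_0=h_1-\chi z$. This map equals $H$ on $\overline{B_1}$, where its only zero is the centre. All its other zeros are regular, and one of them is close to $x_1$.

*Step 2: persistence.* For $h$ close to $h_0$, there is a fixed neighbourhood $U$ of $0\in\mathbb R^n$ with two properties. Every point of $U$ is attainable, and no critical point in $\operatorname{supp}\mu\setminus B_{1/2}$ is mapped into $\overline U$. By compactness,
$$
\mu\big(h^{-1}(A)\setminus B_{1/2}\big)\le C\operatorname{vol}(A)\qquad\text{for Borel }A\subset U.\tag{3.3}
$$

On $B_1$, the derivative of the first $n-k$ components of $h$ with respect to $w$ is invertible. So $\mathrm Dh$ has rank $n-k$ exactly where the Schur complement of this block, a $k\times2k$ matrix, vanishes. For $H$, the rows of this matrix are $2u,w_2,\dots,w_k$. As a function of $x$ it is a linear submersion, whose kernel is the $w'$-space.

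By the implicit function theorem, $\mathrm Dh$ has rank $n-k$ on a small $\Delta$-dimensional submanifold $\Sigma$ near the centre, and $\Sigma$ is $C^1$-close to a piece of the $w'$-space. After shrinking $\Sigma$, the map $h$ embeds it in $U$.

*Step 3: two different limits.* Fix $x\in\Sigma$ and $y=h(x)$. Let $\varphi\colon\mathbb X\to[0,1]$ be continuous, supported in $B_1$, and equal to one on $B_{1/2}$.

There is a vector $\xi$ orthogonal to the range of $\mathrm Dh(x)$ and close to the coordinate vector that selects the component $|w|^2+|u|^2$ of $H$. The function $\langle\xi,h\rangle$ is strictly convex on $B_1$ and is critical at $x$. Thus $h(B_1)$ misses the half-balls
$$
A_r^-=\{y':|y'-y|<r,\ \langle\xi,y'-y\rangle<0\}.
$$
These have positive predictive probability, because all points of $U$ are attainable. Therefore $\mathbb E_\mu[\varphi\mid h\in A_r^-]=0$.

On the other hand, the ball of radius $r$ about $x$ is mapped into a box $A_r^+$ centred at $y$, with $n-k$ sides of length $Cr$ and $k$ sides of length $Cr^2$. The box has volume $O(r^d)$, while the ball has prior mass at least $r^d/C$. Together with (3.3), this gives
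$$
\liminf_{r\downarrow0}\mathbb E_\mu[\varphi\mid h\in A_r^+]>0 .
$$

Both families shrink to $y$. If some version of the disintegration were weakly continuous at $y$, both conditional expectations would tend to $\mu^h(\varphi\mid y)$. So every $y\in h(\Sigma)$ is ill posed. ∎

Theorems 3.7 and 3.8 together prove Theorem 1.1.

## 4. Discussion

Da Costa et al. (2025) question whether disintegration is the right tool when only one observation matters. Their concern is that the conditional depends on the operator used to describe the constraint. Our results address a second difficulty: even for a fixed operator, the conditional may have no canonical value at that observation.

For generic smooth operators and compactly supported Lipschitz prior densities, this second difficulty disappears at all attainable observations once $d-n>\sqrt{d/2}$. Formula (1.1) then holds even on singular fibers, and all vanishing noise models lead to it (Corollary 2.8). Below the threshold, uniform noise on the two families in Theorem 3.8 gives different limiting behaviour, and no small smooth perturbation of the operator repairs this.

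The results have three limitations.

- Structured operators, such as networks with weight symmetries, need not be generic. Theorem 2.7 applies to them, but mildness has to be checked directly.
- We make no claim about the conditionals at observations where $p$ vanishes.
- The degree $L$ and the generic Hölder exponent are not explicit. By Theorem 2.7, a bound on the codimension of $\{\alpha_h\le\alpha\}$ would give an explicit exponent, and the case $\alpha=1$ would give a criterion for Lipschitz stability.

## Appendix A. Singularity Theory Background

Let $\mathfrak a\subset\mathbb C[[x_1,\dots,x_e]]$ be generated by the components of a polynomial map $P$. Its *log canonical threshold* $\operatorname{lct}(\mathfrak a)=\operatorname{lct}(P)$ is the supremum of the $\lambda\ge0$ such that $|P|^{-2\lambda}$ is integrable near $0\in\mathbb C^e$. It increases with $\mathfrak a$ and is infinite for the unit ideal. Also $\operatorname{lct}(\mathfrak m^N)=e/N$. The set $\mathcal J_m(\mathfrak a)$ is defined as in Section 3.1, using any generators.

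We use the following results.

**(A1) Stability and subadditivity** (Demailly and Kollár, 2001). Let $\lambda<\operatorname{lct}(P)$, and fix a bound on the degree. There is a ball about $0$ on which the integrals of $|\tilde P|^{-2\lambda}$ are uniformly bounded for all polynomial maps $\tilde P$ close to $P$. Moreover, $\operatorname{lct}(\mathfrak a+\mathfrak b)\le\operatorname{lct}(\mathfrak a)+\operatorname{lct}(\mathfrak b)$.

**(A2) The jet formula** (Mustață, 2002). If $\mathfrak a\subset\mathfrak m$ is generated by polynomials, then
$$
\operatorname{lct}(\mathfrak a)=\inf_{m\ge1}\Big(e-\frac{\dim\mathcal J_m(\mathfrak a)}m\Big).
$$
The infimum is attained if $\mathfrak a$ contains a power of $\mathfrak m$.

**(A3) Families and general sections** (Lazarsfeld, 2004, §9.5). The threshold is Zariski lower semicontinuous, jointly in the polynomial map and the base point. If a system of forms has threshold at least $c$ at every point outside a closed set $W\subset\mathbb P^{e-1}$, then so does its restriction to a general linear subspace.

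**(A4) Finite singularity type is general** (Tougeron, 1972; Gibson et al., 1976, Ch. III). Given $d\ge n$, there are integers $N,L_0$ and a semialgebraic set of real $L_0$-jets of germs $(\mathbb R^d,0)\to(\mathbb R^n,0)$, of codimension greater than $d$, with the following property. Every germ $f$ whose jet lies outside this set satisfies $\mathfrak m^N\subset(f)+\operatorname{Jac}(f)$.

**(A5) The Yomdin–Gromov lemma** (see Pila and Wilkie, 2006; Burguet, 2008). A semialgebraic subset of $[-1,1]^M$ of dimension at most $d$ is a union of at most $C$ images of $C^r$ maps $(0,1)^d\to\mathbb R^M$ whose derivatives of order at most $r$ are bounded by one. The number $C$ depends only on $r$, $M$, and the number and degrees of the defining polynomials.

For an ideal of formal power series, we follow de Fernex and Mustață (2009) and set $\operatorname{lct}(\mathfrak a)=\lim_N\operatorname{lct}(\mathfrak a+\mathfrak m^N)$. By subadditivity, this extends the previous definition and satisfies
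$$
\operatorname{lct}(\mathfrak a)\le\operatorname{lct}(\mathfrak a+\mathfrak m^N)\le\operatorname{lct}(\mathfrak a)+e/N .
$$
In particular, two proper ideals that agree modulo $\mathfrak m^N$ have thresholds differing by at most $e/N$. We call this the *truncation bound*.

## Appendix B. Lemmas on Forms

A *cube* is the cube of a linear form, possibly zero.

**Lemma B.1 (Double Points).** *Let $\phi\in\mathfrak m^2$ be a series in $e$ variables, with quadratic part $\phi_2$ and cubic part $\phi_3$.*

*(i) If $\phi_2$ has rank at least two, then $\operatorname{mld}(\phi)\ge e-2$.*

*(ii) If $\phi_2$ has rank one and the restriction of $\phi_3$ to $\ker\phi_2$ is not a cube, then $\operatorname{mld}(\phi)\ge1$.*

*Proof.* In (i), $\phi_2$ restricts to $u_1u_2$ on some plane, and Lemma 3.2(ii) and (iii) apply.

In (ii), $\phi_3$ is still not a cube on a general plane in the kernel, so it has a simple linear factor there. On a suitable three-dimensional subspace we thus have
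$$
\phi_2=u_1^2,\qquad\phi_3(0,u_2,u_3)=u_3(u_2^2+a_1u_2u_3+a_2u_3^2).
$$
For the weights $(5,3,4)$, the part of lowest weight is $u_1^2+u_2^2u_3$. By Lemma 3.2(ii) and (iii), it suffices to show that this polynomial has $\operatorname{mld}\ge1$. Equivalently, its set $\mathcal J_m$ must have codimension at least $m+1$ in $(\mathbb C[s]/s^m)^3$.

Stratify $\mathcal J_m$ by $b=\operatorname{ord}u_2$.

- Suppose that $2b+1\ge m$. Then $\operatorname{ord}u_1\ge\lceil m/2\rceil$, $b\ge\lfloor m/2\rfloor$ and $u_3(0)=0$. These are $m+1$ conditions.
- Suppose that $2b+1<m$. Then $\operatorname{ord}u_1\ge b+1$, and $u_1,u_2$ determine $u_3$ modulo $s^{m-2b}$. These are $(b+1)+b+(m-2b)=m+1$ conditions. ∎

For a system of forms $P$, let $W(P)\subset\mathbb P^{e-1}$ be the closed set of common zeros at which the dehomogenised system is not log canonical. The following use of linear sections is standard; compare de Fernex et al. (2003).

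**Lemma B.2 (Cones).** *Let $P$ consist of $c$ forms of degree $r$ in $e\ge cr$ variables. If $W(P)=\emptyset$, then $P$ is log canonical. If $\dim W(P)<e-cr$, then $P$ is admissible.*

*Proof.* In polar coordinates, the integral of $|P|^{-2\lambda}$ over the unit ball is the product of $\int_0^1s^{2e-1-2r\lambda}ds$ and an integral over projective space. If $W(P)=\emptyset$, both are finite for every $\lambda<c$.

Under the second hypothesis, a general $\mathbb P^{cr-1}$ misses $W(P)$. By (A3), the first statement applies to the restriction of $P$ to this subspace. ∎

**Lemma B.3 (Systems of Quadrics).** *Let $2\le c\le k$, and let $\mathcal Q$ be the space of lists of $c$ quadrics in $k+c$ variables. Put $g(k,c)=\binom{k+1}2$, except that $g(2,2)=2$ and $g(3,2)=7$. Then*
$$
\dim\{(Q,z):Q\in\mathcal Q,\ z\in W(Q)\}\le\dim\mathcal Q-g(k,c).
$$
*Consequently, the lists that are not log canonical have codimension at least $g(k,c)$.*

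*Proof.* The second statement follows from the first and Lemma B.2. We prove the first by induction on $k$.

In an affine chart centred at $z$, the list $Q$ becomes $c$ arbitrary polynomials of degree at most two in $k+c-1$ variables. Vanishing at $z$ imposes $c$ conditions. If $z\in W(Q)$, the linear part has rank $c-b$ for some $b\ge1$, which imposes $b(k-1+b)$ further conditions. After subtracting the $k+c-1$ parameters of $z$, the net count is
$$
(b-1)(k-1)+b^2.\tag{B.1}
$$

Eliminating $c-b$ variables leaves $b$ series in $\mathfrak m^2$, in $k-1+b$ variables. Their quadratic parts depend linearly and surjectively on the quadratic coefficients of $Q$. By Lemma 3.2(ii), these quadratic parts are not log canonical.

*The case $b\ge2$.* If $b=k$, then (B.1) already exceeds $\binom{k+1}2$, and so is at least $g(k,c)$. If $b<k$, the induction hypothesis adds at least $\binom k2-1$ conditions. The total is at least $(k+3)+\binom k2-1=\binom{k+1}2+2$.

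*The case $b=1$.* Here (B.1) equals one. In suitable coordinates $(u,w)\in\mathbb C^k\times\mathbb C^{c-1}$, the equations are
$$
w_l+q_l(u)+O(|u||w|+|w|^2)\quad(l<c),\qquad \phi_2(u)+\sum_lw_l\,\ell_l(u)+O(|w|^2).
$$
The quadrics $q_l,\phi_2$ and the linear forms $\ell_l$ are arbitrary. Eliminating $w$ leaves
$$
\phi=\phi_2-\sum_l\ell_lq_l+O(|u|^4).
$$

By Lemma B.1, $\phi_2$ has rank at most one. Rank zero gives the total $1+\binom{k+1}2\ge g(k,c)$. Rank one gives $1+\binom k2$, which suffices if $k=2$.

Let $k\ge3$ and $\phi_2=u_1^2$, and write a bar for restriction to $\{u_1=0\}$. By Lemma B.1, $\sum_l\bar\ell_l\bar q_l$ is a cube. There are two possibilities.

(a) All $\bar\ell_l$ vanish. This imposes $(c-1)(k-1)\ge k-1$ conditions.

(b) Some $\bar\ell_l$ is non-zero. Fix all the data except $\bar q_l$. The cube is then determined modulo $\bar\ell_l$, so its cube root lies on one of at most three lines. Hence $\bar q_l$ lies in a set of dimension at most one. This imposes $\binom k2-1\ge k-1$ conditions.

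In both cases the total is at least $1+\binom k2+(k-1)=\binom{k+1}2$.

It remains to gain one condition for $(k,c)=(3,2)$. The two families are then $\{\bar\ell_1=0\}$ and $\{\bar\ell_1\ne0,\ \bar q_1\in\mathbb C\bar\ell_1^{\,2}\}$, and both are irreducible. They contain, respectively,
$$
(w-u_2u_3,\ u_1^2+wu_1)\qquad\text{and}\qquad(w-u_2^2-u_1u_3,\ u_1^2+wu_2).
$$
These systems give $\phi=u_1^2+u_1u_2u_3$ and $\phi=u_1^2+u_2^3+u_1u_2u_3$. For the weights $(6,4,1)$, both have lowest part $u_1u_2u_3$, so both are log canonical. By (A3), the systems that are not log canonical form a proper closed subset of each family. This gives the extra condition. ∎

*Proof of Proposition 3.5.* (i) An inadmissible single quadric has rank at most one. In $k+1$ variables this has codimension $\binom{k+1}2$.

For $c\ge2$, an inadmissible list has $\dim W(Q)\ge k-c$ by Lemma B.2. By Lemma B.3, such lists have codimension at least $g(k,c)+k-c$. Since $k>c\ge2$, this gives all the stated bounds.

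(ii) Let $F$ be an inadmissible cubic. If $F$ is zero or has a repeated factor, then $F=x^2\ell$ for linear forms $x,\ell$.

Otherwise, let $W'\subset\mathbb P^{a-1}$ be the set of singular points of $F$ at which the Hessian has rank at most one. By Lemma B.1 it contains $W(F)$, which has dimension at least $a-3$ by Lemma B.2. As $F$ is reduced, $\dim W'=a-3$.

A general plane section of $F$ is a reduced plane cubic, and each of its points in $W'$ is a singular point other than a node. A reduced plane cubic has at most one such point. So the top-dimensional part of $W'$ has degree one, and is a linear space $\{x=y=0\}$. Hence
$$
F=\sum_iz_iA_i(x,y)+F_0(x,y),
$$
where every linear combination of the binary quadrics $A_i$ has rank at most one. The $A_i$ are therefore multiples of a single square, which we may take to be $x^2$.

After completing the cube in $y$ and rescaling, every case takes the form
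$$
F=x^2\ell+y^3\qquad\text{or}\qquad F=x^2\ell+xy^2,
$$
with linear forms $x,y,\ell$ that may vanish. Each family has $3a$ parameters, one of which is redundant because $x$ can be rescaled. The inadmissible cubics thus have dimension at most $3a-1$.

(iii) A non-zero linear combination of square-free quartic monomials restricts to a single such monomial on some four-dimensional coordinate subspace. It is therefore admissible. So the closed cone of inadmissible quartics meets a linear space of dimension $\binom a4$ only at zero, and its codimension is at least $\binom a4$. ∎
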